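# Estimating pass@k When Each Problem Is Answered Once: Sharp Limits of Comparative Signals under a Lipschitz Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2026) estimate the accuracy of a language model from $N$ problems, each with one graded answer and $M$ auxiliary comparisons. Given a consistent regressor, their estimator is efficient whenever $M\to\infty$, and they propose extending it to pass@$k$. We determine how far this extension can go for fixed $k\ge2$. We assume that comparisons are binary and conditionally independent given the problem, and that the solve probability is an unknown Lipschitz function of the comparison probability. Without some such link, these data do not identify pass@$k$.

We find the minimax error, up to constants depending on $k$, for three ways of spending $NM$ comparisons. Root-$N$ estimation needs $M\gtrsim\sqrt N/\log N$ if all problems receive the same number, as in Dong et al. It needs $M\gtrsim N^{1/8}$ if the numbers may differ but are fixed in advance, and $M\gtrsim\log^2N$ if they are chosen sequentially. Each condition is necessary and sufficient. When $M$ grows faster than the relevant threshold, our estimators attain the efficient variance of the model in which the comparison distribution is known.

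## 1 Introduction

Reasoning models are often compared by pass@$k$, the probability that at least one of $k$ independent attempts succeeds. The standard estimator grades at least $k$ answers per problem. This is expensive when grading requires an expert, as it does for proofs.

Dong et al. (2026) use another source of information: the model's preferences between auxiliary solutions, which can be sampled repeatedly without grading. For accuracy, their one-step estimator needs no convergence rate for the outcome regression and no growth rate for the number $M$ of comparisons. They leave the influence function and bias-corrected inference for pass@$k$ to future work.

The influence function is easy to derive, but the guarantee does not carry over. Accuracy is linear in the solve probability, so errors in a regressor cancel on average. For pass@$k$ they enter quadratically and have one sign. A single answer cannot distinguish a model that solves every problem half the time from one that always solves half the problems. The comparisons must make this distinction, which raises the question: *how many comparisons are needed to estimate pass@$k$ from one answer per problem, and how should they be allocated?*

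For fixed $k\ge2$, conditionally independent binary comparisons and an unknown Lipschitz link, we prove the following.

1. **Lower Bounds.** Root-$N$ estimation requires, on average, order $\sqrt N/\log N$ comparisons per problem under equal allocation, $N^{1/8}$ under any allocation fixed in advance, and $\log^2N$ under any sequential allocation. These bounds hold even for monotone links.
2. **Matching Estimators.** We attain the minimax rate in each of the three classes, for all $N\ge3$ and $M\ge1$, with no logarithmic gap. The sequential estimator searches for problems that resemble a randomly drawn problem and treats their answers as repeated attempts.
3. **Efficient Inference.** When $M$ outgrows the threshold, our estimators are asymptotically linear with the efficient influence function for pass@$k$. Unless all problems are equally difficult, their asymptotic variance per graded answer is strictly below that of the standard estimator.

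### 1.1 Related Work

**Evaluation from Repeated Answers.** Chen et al. (2021) give the standard unbiased estimator from $n\ge k$ answers per problem. Singh and Singh (2026) describe what is identified when $n<k$. Zhang, Wen and Chen (2026) show that consistent extrapolation is possible exactly when $k=o(n\min\{n,\log N\})$. The same scale governs binomial mixtures (Vinayak et al., 2019) and threshold metrics (Lin et al., 2026). In those works the repeated observations measure the solve probability itself. Here they measure a different probability, and the link must be learned from single answers. Yang (2026) considers a Lipschitz link between the success probabilities of two models and bounds the variance left unexplained by $n$ samples by $O(1/n)$. Our analysis of equal allocation adapts polynomial approximation and moment matching (Cai and Low, 2011) to an unknown link.

**Multilevel and Sequential Sampling.** Our telescoping over sample sizes comes from multilevel Monte Carlo (Giles, 2008). Adaptive nested simulation with a known outer function is studied by Giles and Haji-Ali (2019) and, in minimax form, in arXiv:2612.50848. Lee and Valiant (2021) abandon coins early when estimating the fraction with bias above a threshold, and obtain a logarithmic advantage for adaptivity. In our problem the advantage is polynomial. Our screening step uses the path-counting idea of Girshick, Mosteller and Savage (1946).

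**Nonlinear Functionals.** If the comparison probability were observed exactly, our target would be a classical integral functional of a regression function (Doksum and Samarov, 1995). Here each gain in the precision of the covariate must be paid for. The lower bounds use random sign mixtures (Ingster and Suslina, 2003) and the van Trees inequality (Gill and Levit, 1995).

## 2 Problem Set-up

Problems $X_1,\dots,X_N$ are i.i.d., and each is answered once. Let $\phi\in\{0,1\}$ be the grade, $F=1-\phi$ the failure indicator, and $m(x)=\mathbb E[\phi\mid X=x]$. The target is
$$\theta_k=1-\Psi,\qquad \Psi=\mathbb E\,(1-m(X))^k .$$

An auxiliary draw $Z=(W_1,W_2,V)\sim p(z\mid x)$ consists of two solutions and the model's preference $V\in\{0,1\}$. Put $q(x)=\mathbb P(V=1\mid X=x)$, and let $\mu$ be the law of $q=q(X)$. For example, if $W_1$ and $W_2$ come from a strong and a weak solver, $q$ measures how reliably the model tells them apart.

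**Assumption 2.1 (Fresh Comparisons).** Given $X_i$, the auxiliary draws for problem $i$ are i.i.d. and independent of its grade. Data from different problems are independent.

**Assumption 2.2 (Lipschitz Link).** We have $1-m(x)=u(q(x))$ for an unknown 1-Lipschitz function $u:[0,1]\to[0,1]$.

Thus $\Psi=\int u^k\,d\mu$. The law $\mu$ is unknown and arbitrary.

**Definition 2.3 (Designs).** A procedure observes the $N$ grades and at most $B=NM$ comparison bits, and may randomize. Its design is

- *equal* if every problem receives $M$ comparisons;
- *planned* if the numbers of comparisons are chosen before any data are seen;
- *sequential* if the next problem to query may depend on all grades and all earlier bits.

Let $\mathcal R_{\rm eq}$, $\mathcal R_{\rm pl}$ and $\mathcal R_{\rm seq}$ be the infimum of $\sup_{\mu,u}\{\mathbb E(\hat\theta-\theta_k)^2\}^{1/2}$ over the respective procedures.

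Throughout, $k\ge2$ is fixed. Constants, including those in $\lesssim$ and $\asymp$, depend only on $k$.

**Remark 2.4.** Some link is needed. If $q$ is constant, then $m\equiv1/2$ and $m(X)\sim\mathrm{Bernoulli}(1/2)$ give identically distributed grades and bits, while $\theta_k$ equals $1-2^{-k}$ and $1/2$ respectively. If Assumption 2.2 fails but $\mathbb E[F\mid q]$ is 1-Lipschitz in $q$, our rates apply to $1-\mathbb E\,(\mathbb E[F\mid q])^k$. By (3.1) below, this exceeds $\theta_k$ by an amount between $0$ and $\binom k2\mathbb E\operatorname{Var}(m(X)\mid q)$.

## 3 Method

### 3.1 Efficient Influence Function

In the model of Dong et al., $p(z\mid x)$ is known and the other components of the law are unrestricted. The answer comes with one draw $Z^0$ that may depend on it. When $Z^0$ is present, we require the fresh draws to be independent of $(\phi,Z^0)$ given $X$. Write $\tau(X,Z^0)=\mathbb E[\phi\mid X,Z^0]$. If $Z^0$ is itself fresh, then $\tau=m$.

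**Proposition 3.1 (Influence Function for pass@$k$).** In that model, the efficient influence function of $\theta_k$ is
$$\psi_k=1-(1-m(X))^k-\theta_k+k(1-m(X))^{k-1}\big(\phi-\tau(X,Z^0)\big).$$

**Remark 3.2.** Let $t(g,y)=g^k+kg^{k-1}(y-g)$ be the tangent to $y^k$ at $g$. The integral form of Taylor's remainder gives
$$|y-g|^k\le y^k-t(g,y)\le\tbinom k2(y-g)^2,\qquad g,y\in[0,1].\tag{3.1}$$
When $\tau=m$, the one-step estimator of $\Psi$ averages $t(g,F)$, where $g$ estimates $u(q)$. Its bias can be of order $1/M$ even if $g$ is the true link evaluated at the frequency of $M$ comparisons. The estimators below reduce this bias.

### 3.2 Polynomial Estimator for Equal Designs

Let $S_i$ count the ones among the $M$ bits of problem $i$. For a polynomial $Q$ of degree at most $M$, let $Q^\sharp(0),\dots,Q^\sharp(M)$ be its Bernstein coefficients, so that $\mathbb E[Q^\sharp(S)\mid q]=Q(q)$. Set
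$$d=\Big\lfloor\sqrt{M\min\{M,\log N\}}\big/(8k)\Big\rfloor .$$
Let $\mathcal G$ be the set of polynomials of degree at most $d$ with $0\le g\le1$ and $|g'|\le2$ on $[0,1]$. Since every tangent underestimates, we take the largest estimate:
$$\hat\Psi=\max_{g\in\mathcal G}\frac1N\sum_{i=1}^N\Big[kF_i\,(g^{k-1})^\sharp(S_i)-(k-1)(g^k)^\sharp(S_i)\Big].\tag{3.2}$$
We make no claim about the running time of this maximization.

### 3.3 Multilevel Estimators

At level $l\ge0$, partition $[0,1]$ into $2^l$ intervals of length $\delta_l=2^{-l}$, called cells. Write $x(I)$ for the midpoint of a cell $I$. For one problem, let $\hat q_l$ be the mean of its first $4^l$ bits, and let $c_l$ be the level-$l$ cell containing $\hat q_l$. Define
$$U_l=\mathbb E[F\mid c_l],\qquad \Psi_l=\mathbb E\,U_l^k=\mathbb E\,t(U_l,F).$$
Both estimators add up estimates of $\Psi_{l+1}-\Psi_l$ computed on disjoint batches of problems.

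**Planned design.** Take a batch of $K$ problems, with $K$ divisible by $k$. Sort them by $c_l$, breaking ties by index, and cut the list into consecutive $k$-tuples. For each cell, merge the tuples lying entirely in that cell into one *pure* block. Each remaining tuple is a *mixed* block. If block $b$ has $F_b$ failures, set
$$\hat\Psi_l=\frac1K\sum_b|b|\binom{F_b}k\Big/\binom{|b|}k .\tag{3.3}$$
The increment is estimated by $\hat\Psi_{l+1}-\hat\Psi_l$, with both terms computed on the same batch.

**Sequential design.** Estimator (3.3) needs many problems in every cell. A sequential procedure can instead study a few random cells closely, provided it discards problems from other cells cheaply and without selection bias. Algorithm 1 does this.

> **Algorithm 1: Screening one problem**
>
> **Input:** a level-$l$ cell $I$ and a weight $w:\{0,\dots,4^l\}\to[0,1]$ that vanishes unless $s/4^l\in I$.
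>
> 1. For $i=l,l-1,\dots,1$, sample until there are $4^{l-i}$ bits. Reject if $|\hat q_{l-i}-x(I)|>2^{i+1}\sqrt i\,\delta_l$.
> 2. Sample until there are $4^l$ bits, and let $s$ be their sum. Reject if $w(s)=0$.
> 3. Let $\pi(s)$ be the fraction of strings of length $4^l$ with sum $s$ that pass step 1. Accept with probability $w(s)/(2\pi(s))$.

For each event $E$ used in Algorithm 2, we take $w(s)$ to be the probability of $E$ given the count $s$. This is an indicator or a hypergeometric probability, so it does not depend on $q$.

> **Algorithm 2: One run for $\Psi_{l+1}-\Psi_l$**
>
> 1. Draw a new problem and observe $a=c_l$ and $b=c_{l+1}$.
> 2. Put $\omega=(1+|x(a)-x(b)|/\delta_l)^{-2}$. With probability $1-\omega$, return $0$.
> 3. For each of the events $\{c_l=a\}$, $\{c_{l+1}=b\}$ and their intersection, screen new problems until $n'=k4^l$ are accepted. The target cell is $a$ for the first event and $b$ for the other two.
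> 4. Let $\alpha,\beta,\gamma$ denote the failure probabilities given these three events. In the polynomial $D=t(\beta,\gamma)-t(\alpha,\gamma)$, replace each $j$th power by $\binom fj/\binom{n'}j$, where $f$ is the number of failures in the corresponding sample. Call the result $\hat D$.
> 5. Return $\hat D/\omega$.

The batch sizes, numbers of runs and cost caps are specified in Appendix A.2.

**Proposition 3.3 (Cost of Bias Correction).** Under Assumptions 2.1 and 2.2, let $l_0\ge0$ and $0<\varepsilon\le1/2$. Then $\Psi-\Psi_{l_0}$ can be estimated with root mean squared error $O(\varepsilon)$ from $O(\varepsilon^{-2}\delta_{l_0}^{1/2})$ problems. A planned design does so with $O(\varepsilon^{-9/4})$ comparisons, and a sequential design with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. These resource bounds hold in every execution.

## 4 Theoretical Analysis

We first give the minimax rates, then the limiting distribution, and finally the comparison with repeated answers. All proofs are in Appendix A.

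### 4.1 Minimax Rates

**Theorem 4.1 (Sharp Rates).** Fix $k\ge2$. Under Assumptions 2.1 and 2.2, for all integers $N\ge3$ and $M\ge1$,
$$
\begin{aligned}
\mathcal R_{\rm eq}&\asymp\frac1{\sqrt N}+\frac1{M\min\{M,\log N\}},\\
\mathcal R_{\rm pl}&\asymp\frac1{\sqrt N}+\frac1{(NM)^{4/9}},\\
\mathcal R_{\rm seq}&\asymp\frac1{\sqrt N}+\frac{\log(NM)}{\sqrt{NM}}.
\end{aligned}
$$
The lower bounds remain valid if $\mu$ is known and $u$ is nonincreasing. In particular, the risk is $O(N^{-1/2})$ if and only if $M=\Omega(M^*)$, where
$$M^*_{\rm eq}=\frac{\sqrt N}{\log N},\qquad M^*_{\rm pl}=N^{1/8},\qquad M^*_{\rm seq}=\log^2N .$$

**Remark 4.2.** If monotonicity is dropped, the lower bound for equal designs already holds on laws with $|m-1/2|\le M^{-1/2}+N^{-1/2}$. On these laws the constant regressor $\hat\tau\equiv1/2$ is consistent as $N,M\to\infty$. Hence the conditions that suffice for accuracy in Dong et al. (their Assumptions 4.1–4.3) do not give uniform root-$N$ estimation of pass@$k$ from the sampled comparisons, whatever the estimator.

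### 4.2 Asymptotic Normality

**Theorem 4.3 (Efficient Inference).** Fix $k\ge2$, a law satisfying Assumptions 2.1 and 2.2, and one of the three design classes. Let $N\to\infty$ with $M/M^*\to\infty$. Suppose that either

- $\tau=m$; or
- the procedure may also evaluate a $[0,1]$-valued regressor $\hat\tau$, fitted on independent data, with $\|\hat\tau-\tau\|_2=o_p(1)$.

Then some estimator with that design satisfies
$$\sqrt N(\hat\theta-\theta_k)=\frac1{\sqrt N}\sum_{i=1}^N\psi_{k,i}+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma_k^2),\qquad\sigma_k^2=\operatorname{Var}\psi_k .$$

### 4.3 Variance Reduction

The standard estimator spends $N$ grades on $N/n$ problems, with a fixed number $n\ge k$ of answers each. It averages $1-\binom fk/\binom nk$, where $f$ counts a problem's failures. Write its variance as $\sigma^2_{{\rm rep},n}/N$.

**Corollary 4.4 (Gain per Graded Answer).** For every $n\ge k$,
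$$\sigma^2_{{\rm rep},n}-\sigma_k^2\ge(n-1)\operatorname{Var}\big((1-m(X))^k\big).$$
Thus the estimators of Theorem 4.3 have strictly smaller asymptotic variance whenever $m(X)$ is not almost surely constant.

**Remark 4.5.** This gain holds even when $\tau=m$, in which case the variance reduction of Dong et al. for accuracy is zero. It is a saving in grades only. If answers and comparisons cost the same and the total budget is $T$, repeated answers give error $O(T^{-1/2})$. By Theorem 4.1 with $N=T$ and $M=1$, every procedure in Definition 2.3 has worst-case error $\Omega(\log T/\sqrt T)$.

## 5 Conclusion

Under a Lipschitz link, fresh comparisons make pass@$k$ estimable from one answer per problem, at a cost that depends strongly on the design. Equal allocation needs order $\sqrt N/\log N$ comparisons per problem for the root-$N$ rate. Sequential allocation reduces this to $\log^2N$, and no design does better in the worst case.

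The results concern fixed $k$ and one binary signal. The constants are not optimized and we report no experiments, so we claim no gain on benchmarks of a few dozen problems. We leave the sharp dependence on growing $k$, and on several types of comparison, open.

## A Omitted Proofs

**Notation.** We estimate $\Psi=1-\theta_k$. We write $\|\cdot\|_p$ for the $L_p$ norm, $\mathbb P_N$ for the sample average and $\mathbb P$ for its expectation. Only finitely many values of $p$ are used, so dependence on $p$ is absorbed into constants.

**Preliminaries.** We use Hoeffding's (1963) inequality: the mean of $n$ bits, drawn independently or without replacement, exceeds its expectation by $y$ with probability at most $e^{-2ny^2}$, and likewise for the lower tail. We also use Le Cam's bound. If two mixtures of laws have total variation distance at most $1/2$, and their sets of target values are at distance at least $\Delta$, then the minimax error is $\gtrsim\Delta$.

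### A.1 Proof of Proposition 3.1

Since $p(z\mid x)$ is fixed, the tangent space consists of the sums $s_1(X)+s_2$ with $\mathbb Es_1=0$ and $\mathbb E[s_2\mid X,Z^0]=0$. Along a submodel with this score, the derivative of $m(x)$ is $\mathbb E[(\phi-\tau)s_2\mid X=x]$. The derivative of $\theta_k$ is therefore
$$\mathbb E[(1-(1-m)^k)s_1]+\mathbb E[k(1-m)^{k-1}(\phi-\tau)s_2]=\mathbb E[\psi_k(s_1+s_2)].$$
The function $\psi_k$ lies in the tangent space, so it is the efficient influence function. ∎

### A.2 Proof of Proposition 3.3

Let $L$ be the least integer with $\delta_L^2\le\varepsilon$, so $L\lesssim\log(1/\varepsilon)$. When the level $l$ is fixed, write $\delta=\delta_l$.

**Step 1: Approximation.** Hoeffding's inequality gives $\|q-x(c_l)\|_p\lesssim\delta$, and hence $\|u(q)-u(x(c_l))\|_p\lesssim\delta$. Given $q$, the grade is independent of the bits. So $U_l$ and $\mathbb E[F\mid c_l,c_{l+1}]$ are conditional expectations of $u(q)$. Conditional expectation is a contraction, which yields
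$$\|U_l-u(x(c_l))\|_p+\|U_l-u(q)\|_p+\|\mathbb E[F\mid c_l,c_{l+1}]-u(q)\|_p\lesssim\delta.\tag{A.1}$$
Since $\Psi_l=\mathbb E\,t(U_l,u(q))$, (3.1) gives $0\le\Psi-\Psi_l\lesssim\delta_l^2$. If $l_0\ge L$, we return $0$. Otherwise it suffices to estimate the increments for $l_0\le l<L$.

**Step 2: Linearization of (3.3).** We claim that
$$\Big\|\hat\Psi_l-\frac1K\sum_{i=1}^Kt(U_{l,i},F_i)\Big\|_2\lesssim\frac{\delta^{-1/2}}K+\frac{\delta^{3/2}}{\sqrt K}.\tag{A.2}$$
Condition on the level-$l$ cells. The blocks are then fixed, and the $F_i$ are independent with means $U_{l,i}$. Put
$$R_b=|b|\binom{F_b}k\Big/\binom{|b|}k-\sum_{i\in b}t(U_{l,i},F_i).$$

In a pure block with common mean $U$, expand each product of $k$ failure indicators in the variables $F_i-U$. The terms of orders zero and one cancel against the tangent. The terms of orders $2\le j\le k$ are centered and orthogonal, with variance $O\big(|b|^2/\binom{|b|}j\big)=O(1)$. In a mixed block, $R_b$ is bounded. There are at most $1/\delta$ blocks of each kind, so $\sum_bR_b$ has conditional variance $O(1/\delta)$.

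The conditional mean of a mixed block is $k\prod_{i\in b}U_{l,i}-\sum_{i\in b}U_{l,i}^k$. This polynomial and its gradient vanish when all arguments agree. The mean is therefore $O(w_b^2+\sum_{i\in b}e_i^2)$, where $w_b$ is the distance between the extreme cell midpoints in $b$, and $e_i=|U_{l,i}-u(x(c_{l,i}))|$. Sorting ensures $\sum_bw_b\le1$, and at most $k/\delta$ problems lie in mixed blocks. The total conditional mean is thus
$$O\Big(1+\delta^{-1/2}\big(\textstyle\sum_ie_i^4\big)^{1/2}\Big).$$
By (A.1), its $L_2$ norm is $O(1+\sqrt K\delta^{3/2})$. This proves (A.2).

**Step 3: The planned design.** By (A.1), $\|t(U_{l+1},F)-t(U_l,F)\|_2\lesssim\delta$. Together with (A.2), this shows that $\hat\Psi_{l+1}-\hat\Psi_l$ has $L_2$ error $O(\delta/\sqrt K+\delta^{-1/2}/K)$. Choose $K_l=k\lceil\varepsilon^{-2}\delta_l^{3/2}\rceil$, where the argument of the ceiling exceeds $1$ for $l<L$. The total error is
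$$\lesssim\sum_{l<L}\big(\varepsilon\delta_l^{1/4}+\varepsilon^2\delta_l^{-2}\big)\lesssim\varepsilon .$$
The design uses $\sum_lK_l\lesssim\varepsilon^{-2}\delta_{l_0}^{3/2}$ problems and $\sum_l4^{l+1}K_l\lesssim\varepsilon^{-2}\delta_L^{-1/2}\lesssim\varepsilon^{-9/4}$ comparisons.

**Step 4: Screening is exact and cheap.** Given the final count $s$, all orderings of the bits are equally likely, whatever $q$ is. If $s/4^l\in I$, rejection at check $i$ requires $|\hat q_{l-i}-s/4^l|>2^i\sqrt i\,\delta$. This has conditional probability at most $2e^{-2i}$. These bounds sum to less than $1/2$, so $\pi(s)\ge1/2$ and Algorithm 1 is well defined. Moreover,
$$\mathbb P(\text{accept}\mid q)=\tfrac12\mathbb E[w(s)\mid q]=\tfrac12\mathbb P(E\mid q).$$
The failure indicators of accepted problems are therefore i.i.d. with mean exactly $\mathbb E[F\mid E]$.

Let $z=|q-x(I)|/\delta$. Given $q$, the expected number of comparisons is
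$$O\big(4^l(1+z)^{-3/2}\big).\tag{A.3}$$
This is immediate for $z<8$. Otherwise, let $i^*$ be the largest integer with $2^{i^*+2}\sqrt{i^*}\le z$. Then $1\le i^*<l$ and $4^{-i^*}\lesssim z^{-3/2}$. For $i\le i^*$, passing check $i$ requires a deviation of $z\delta/2$ from $q$ towards $x(I)$. The expected cost is consequently at most
$$4^{l-i^*}+\sum_{i\le i^*}4^{l-i+1}\exp(-z^24^{-i}/2)\lesssim4^l(z^{-3/2}+z^{-2}).$$

Let $\kappa(I)$ be the expected cost when $q\sim\mu$. It does not depend on $w$. Summing (A.3) over the level-$l$ cells gives
$$\sum_I\kappa(I)\lesssim4^l\quad\text{for every }\mu.\tag{A.4}$$

**Step 5: One run of Algorithm 2.** First allow an unlimited supply of problems, and call the output $\Xi$. The three samples are independent given $(a,b)$, so $\hat D$ is conditionally unbiased for $D$. The function $t$ is affine in its second argument, $\mathbb E[\gamma\mid a]=\alpha$, and $\mathbb E[\gamma\mid b]=\beta$. Hence
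$$\mathbb E\,\Xi=\mathbb E\beta^k-\mathbb E\alpha^k=\Psi_{l+1}-\Psi_l .$$

Let $\hat\alpha,\hat\beta,\hat\gamma$ be the sample means. Since $\binom fj/\binom{n'}j=(f/n')^j+O(1/n')$, (3.1) gives
$$|\hat D|\lesssim(\hat\alpha-\hat\gamma)^2+(\hat\beta-\hat\gamma)^2+1/n' .$$
By (A.1) and Hoeffding's inequality, $\|\hat D\|_8\lesssim\delta^2$. Also $\|x(a)-x(b)\|_{12}\lesssim\delta$, so $\mathbb E\omega^{-6}\lesssim1$. Applying Cauchy–Schwarz to $\mathbb E\Xi^4=\mathbb E[\omega^{-3}\hat D^4]$ yields $\|\Xi\|_4\lesssim\delta^2$.

Let $p_a,p_b,p_{ab}$ be the probabilities of the three events. By Wald's identity, the expected number of comparisons is
$$4^{l+1}+2n'\sum_{a,b:\,p_{ab}>0}p_{ab}\,\omega(a,b)\Big(\frac{\kappa(a)}{p_a}+\frac{\kappa(b)}{p_b}+\frac{\kappa(b)}{p_{ab}}\Big)\lesssim\delta^{-4}.$$
Here we used (A.4), $\omega\le1$, and $\sum_a\omega(a,b)\lesssim1$. Replacing $\kappa$ by $1$ shows that the expected number of problems is $O(\delta^{-3})$. Thus the normalized cost
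$$\Gamma=\delta^3\cdot(\text{problems used})+\delta^4\cdot(\text{comparisons used})$$
satisfies $\mathbb E\Gamma\le C_0$ for a constant $C_0$.

**Step 6: Enforcing the budget.** Average $K$ independent runs. Stop a run, with output $0$, if its cost is about to exceed $C_0K^{3/4}$. This happens with probability at most $K^{-3/4}$. By Hölder's inequality, it introduces bias $O(\delta^2K^{-9/16})$.

Stop the whole level, with output $0$, if its total cost is about to exceed $3C_0K$. A truncated cost $\Gamma'$ satisfies $\mathbb E\exp(\Gamma'/(C_0K^{3/4}))\le1+2K^{-3/4}$. The level is therefore stopped with probability at most $\exp(-K^{1/4})$. This changes its output by $O(\delta^2\exp(-K^{1/4}/4))$ in $L_2$.

The error at level $l$ is consequently a centered term of variance $O(\delta^4/K)$ plus a remainder of norm $O(\delta^2K^{-9/16})$. The centered terms are independent across levels.

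**Step 7: Summation.** Choose $K_l=\lceil\varepsilon^{-2}\delta_l^4\min\{L,\delta_l^{-1/2}\}\rceil$. The argument of the ceiling again exceeds $1$ for $l<L$. The variances and remainders sum, respectively, to at most constant multiples of
$$\varepsilon^2\sum_{l<L}\big(L^{-1}+\delta_l^{1/2}\big)\lesssim\varepsilon^2,\qquad\varepsilon\sum_{l<L}(\varepsilon/\delta_l^2)^{1/8}\lesssim\varepsilon .$$
The number of problems is $O(\sum_lK_l\delta_l^{-3})=O(\varepsilon^{-2}\delta_{l_0}^{1/2})$. The number of comparisons is $O(\sum_lK_l\delta_l^{-4})=O(\varepsilon^{-2}L^2)$. ∎

### A.3 Proof of Theorem 4.1: Upper Bounds

**Step 1: Planned and sequential designs.** Let $\varepsilon$ be a large constant times the claimed rate. If $\varepsilon>1/2$, a constant estimate suffices. Otherwise, compute $\hat\Psi_0$ on $k\lceil\varepsilon^{-2}\rceil$ problems. This needs no comparisons and estimates $\Psi_0$ with error $O(\varepsilon)$. Add the estimate from Proposition 3.3 with $l_0=0$. For a large enough constant, at most $N$ problems and $B$ comparisons are used.

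The remaining steps treat (3.2). If $d=0$, the claimed rate is bounded below by a constant, so assume $d\ge1$.

**Step 2: Approximation.** The summand of (3.2) has expectation $\Lambda(g)=\int t(g,u)\,d\mu\le\Psi$.

Extend $u$ by constants outside $[0,1]$, and convolve $\vartheta\mapsto u(1/2+\cos\vartheta)$ with the Jackson kernel. This kernel is an even, nonnegative trigonometric polynomial of degree at most $d$, with integral one and first absolute moment $O(1/d)$. The result has the form $g^*(1/2+\cos\vartheta)$ for a polynomial $g^*$ of degree at most $d$. It takes values in $[0,1]$ and is 1-Lipschitz in $\vartheta$.

Since $|\sin\vartheta|\ge\sqrt3/2$ whenever $1/2+\cos\vartheta\in[0,1]$, we have $g^*\in\mathcal G$. Also $\|g^*-u\|_\infty\lesssim1/d$, so (3.1) gives
$$0\le\Psi-\Lambda(g^*)\lesssim d^{-2}.\tag{A.5}$$

**Step 3: Bernstein coefficients.** Let $P_j(q)=T_j(1-2q)$, where $T_j$ is the Chebyshev polynomial. For $j\le M/2$,
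$$\max_s|P_j^\sharp(s)|\lesssim e^{2j^2/M}.\tag{A.6}$$
This is Lemma A.1 of Zhang, Wen and Chen (2026). We include a proof from their generating function,
$$\sum_s\binom MsP_j^\sharp(s)z^s=\tfrac12(1+z)^{M-j}\big[(1+\mathrm i\sqrt z)^{2j}+(1-\mathrm i\sqrt z)^{2j}\big].$$
The coefficients at $s=0,M$ are $\pm1$. Otherwise put $x=s/M$, $z=e^{\mathrm i\vartheta}x/(1-x)$ and $y=2\sqrt{x(1-x)}\,|\sin(\vartheta/2)|$. The right side has modulus at most
$$(1-x)^{-M}(1-y^2)^{(M-j)/2}(1+y)^j\le(1-x)^{-M}e^{2j^2/M-My^2/8}.$$
The average of $e^{-My^2/8}$ over $\vartheta$ is $O((Mx(1-x))^{-1/2})$. By Stirling's formula, $\binom Msx^s(1-x)^{M-s}\gtrsim(Mx(1-x))^{-1/2}$. Cauchy's coefficient formula now gives (A.6).

**Step 4: The stochastic term.** Let $Q$ be $g^{k-1}$ or $g^k$ with $g\in\mathcal G$, so that $|Q'|\le2k$. The polynomial $Q(q)-\mathbb E[Q(S/M)\mid q]$ has degree at most $kd$ and supremum norm at most $k/\sqrt M$. Expanding it in Chebyshev polynomials and using Parseval's identity gives
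$$Q^\sharp(s)=Q(s/M)+\sum_{j\le kd}a_jP_j^\sharp(s),\qquad\sum_ja_j^2\lesssim1/M .$$
Our choice of $d$ ensures $kd\le M/2$ and $e^{2(kd)^2/M}\le N^{1/32}$. By Cauchy–Schwarz over $j$ and (A.6), the objective in (3.2) equals $\Lambda(g)+\mathbb G(g)+\rho(g)$, where
$$\mathbb G(g)=(\mathbb P_N-\mathbb P)\,t(g(S/M),F),\qquad\Big\|\sup_g|\rho(g)|\Big\|_2\lesssim N^{1/32}\sqrt{\frac d{MN}}\lesssim\frac{N^{-7/16}}{M^{1/4}}.\tag{A.7}$$
The last bound is $O(N^{-1/2})$ if $M\ge N^{1/4}$, and $O(1/(M\log N))$ otherwise.

Finally, write $Q(S/M)=Q(0)+\int_0^1Q'(y)\mathbf 1\{y\le S/M\}\,dy$. For each $y$, the centered averages of $\mathbf 1\{y\le S/M\}$ and $F\mathbf 1\{y\le S/M\}$ have $L_2$ norm at most $N^{-1/2}$. Minkowski's inequality gives $\|\sup_g|\mathbb G(g)|\|_2\lesssim N^{-1/2}$. Combining this with (A.5) and (A.7) proves the bound. ∎

### A.4 Proof of Theorem 4.1: Lower Bounds

**Proof sketch.** Against equal designs, we hide one oscillation of the link beyond the resolution of $M$ comparisons. Against planned designs, we use many oscillations with independent signs. Against sequential designs, we place oscillations at $L\asymp\log B$ nested scales. Their effects on the target add up, while the information per comparison stays bounded as $L$ grows.

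In each construction, $\mu$ has finite support in $[1/4,3/4]$ and is the same under all hypotheses. Let $u_0(q)=3/4-q/2$. We use perturbations $v$ on the support that are $(1/4)$-Lipschitz and satisfy $|v|\le1/8$. After linear interpolation and constant extension, $u_0+v$ is a nonincreasing 1-Lipschitz link with values in $[1/4,3/4]$. Strong convexity of $y^k$ on this interval gives
$$\Psi(u_0+v)-\Psi(u_0)\ge k\int u_0^{k-1}v\,d\mu+c\int v^2\,d\mu.\tag{A.8}$$
All bounds below hold conditionally on the procedure's random seed, so we treat procedures as deterministic.

**Step 1: The term $N^{-1/2}$.** Let $\mu$ be the point mass at $1/2$, and compare $v=0$ with $v=1/(8\sqrt N)$. The bits carry no information, and the laws of the grades have Kullback–Leibler divergence at most $1/16$. Le Cam's bound applies to every design.

**Step 2: Equal designs.** Put $D=\min\{M+1,\lceil2\log N\rceil\}$ and $h=1/(4\sqrt{(M+1)D})$. With $J\sim\mathrm{Binomial}(D,1/2)$, let
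$$q=\tfrac12+(J-D/2)h\in[3/8,5/8],\qquad v(q)=\pm(-1)^Jh/8 .$$
Choose the sign so that the linear term in (A.8) is nonnegative. The targets under $u_0$ and $u_0+v$ then differ by $\gtrsim h^2$.

Let $b_s(q)$ be the $\mathrm{Binomial}(M,q)$ mass function. For one problem, the total variation distance between the two laws is $\sum_s|\int vb_s\,d\mu|$. Each integral is $\pm(h/8)2^{-D}$ times a $D$th difference of $b_s$. That difference is $h^D$ times an average of $b_s^{(D)}$ over $[3/8,5/8]$, with weights independent of $s$.

The likelihood ratio of $q+y$ to $q$ is $\prod_{j\le M}\big(1+y(V_j-q)/(q(1-q))\big)$. Its coefficient of $y^D$ is a sum of $\binom MD$ orthogonal terms. Therefore
$$\sum_s|b_s^{(D)}(q)|\le D!\binom MD^{1/2}(q(1-q))^{-D/2}\le(2.1\sqrt{DM})^D .$$
The distance for one problem is thus at most $(2.1/8)^D\le e^{-D}$, and it is zero if $D=M+1$. For $N$ problems it is at most $1/N\le1/3$. Le Cam's bound gives $\mathcal R_{\rm eq}\gtrsim h^2$, as required.

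Steps 1 and 2 also work with $u_0\equiv1/2$, which proves Remark 4.2.

**Step 3: A three-point inequality.** A *digit* is a variable $\eta$ taking the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Put $\zeta(\eta)=2\eta^2-1$, so that $\mathbb E\zeta(\eta)=\mathbb E[\eta\zeta(\eta)]=0$. For a string of $n$ bits with sum $s$, write
$$f(y)=y^s(1-y)^{n-s},\qquad A(y)=n+(s-ny)^2 .$$
If $[x-r,x+r]\subset[1/4,3/4]$, then for every $q$ in this interval,
$$\frac{|\mathbb E[\zeta(\eta)f(x+r\eta)]|}{\mathbb Ef(x+r\eta)}\le\min\{1,Cr^2A(q)\}.\tag{A.9}$$

The bound $1$ is clear, so let $A=A(q)$ and suppose $r^2A\le1$. For $y\in[x-r,x+r]$ we have $|s-ny|\le\sqrt A+2nr\le3\sqrt A$. Thus $|(\log f)'|\le16\sqrt A$ and $|(\log f)''|\le16A$ on the interval. It follows that $f(y)\le e^{16}f(x)$ and $|f''(y)|\lesssim Af(x)$. The numerator in (A.9) is a quarter of a second difference, so it is $O(r^2Af(x))$. The denominator is at least $f(x)/2$.

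**Step 4: Planned designs.** Let $J=\lceil C_1B^{2/9}\rceil$ for a large constant $C_1$. Put $r=1/(8J)$ and $x_j=1/4+(4j-2)r$ for $1\le j\le J$. With $j$ uniform and $\eta$ an independent digit, define
$$q=x_j+r\eta,\qquad v_\sigma(q)=\frac r8\,\sigma_j\zeta(\eta),\qquad\sigma\in\{-1,1\}^J .$$
The linear term in (A.8) is $O(r^3)$, since it is $O(r)$ times an average of signed second differences of $u_0^{k-1}$. Hence $\Psi(u_0+v_\sigma)-\Psi(u_0)\gtrsim r^2$ for all $\sigma$, once $C_1$ is large.

Consider a problem with $n$ bits, and let a bar denote conditional expectation given those bits. The likelihood ratio of its data under $u_0+v_\sigma$ to that under $u_0$ is
$$1+\frac{\bar v_\sigma(F-\bar u_0)}{\bar u_0(1-\bar u_0)}.$$
Under $u_0$, the product of the ratios for $\sigma$ and $\sigma'$ has expectation
$$1+\mathbb E\frac{\bar v_\sigma\bar v_{\sigma'}}{\bar u_0(1-\bar u_0)}=1+\sigma^\top\Sigma_n\sigma',$$
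where $\Sigma_n$ is positive semidefinite. For $a\in\mathbb R^J$, Jensen's inequality and (A.9) give
$$a^\top\Sigma_na\lesssim r^2\,\mathbb E\Big[a_j^2\big(\mathbb E[\zeta(\eta)\mid\text{bits},j]\big)^2\Big]\lesssim r^4\,\mathbb E[a_j^2A(q)]\lesssim nr^5\|a\|^2 .$$
We used $\min\{1,y\}^2\le y$ and $\mathbb E[A(q)\mid q]\le5n/4$.

For an allocation with $\sum_in_i\le B$, the matrix $\Sigma=\sum_i\Sigma_{n_i}$ therefore has operator norm $O(Br^5)$. Let $\chi^2$ be the divergence of the uniform mixture over $\sigma$ from the law under $u_0$. For independent uniform $\sigma,\sigma'$,
$$1+\chi^2=\mathbb E\prod_i(1+\sigma^\top\Sigma_{n_i}\sigma')\le\mathbb Ee^{\sigma^\top\Sigma\sigma'}\le\mathbb Ee^{\|\Sigma\sigma\|^2/2}\le e^{CB^2r^9}.$$
For large $C_1$, we have $\chi^2\le1$, so the total variation distance is at most $1/2$. Hence $\mathcal R_{\rm pl}\gtrsim r^2\asymp B^{-4/9}$.

**Step 5: Sequential designs.** Let $L=\lceil\log B/(4\log8)\rceil$ and $r_l=8^{-l}$. With independent digits $\eta_1,\dots,\eta_L$, define
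$$q=\frac12+\sum_{l=1}^Lr_l\eta_l,\qquad u_\lambda=u_0(q)+\sum_{l=1}^L\lambda_lr_l\zeta(\eta_l),\qquad\lambda\in[\tfrac1{32},\tfrac1{16}]^L .$$
If two digit strings first differ at position $l$, their values of $q$ differ by at least $5r_l/7$, and their perturbations differ by at most $r_l/7$. So $u_\lambda$ is an admissible link. We differentiate in the direction
$$\partial=\sum_lr_l^{-2}\frac{\partial}{\partial\lambda_l},\qquad\text{for which}\qquad\partial u_\lambda=H:=\sum_lr_l^{-1}\zeta(\eta_l).$$

*Step 5a: Every scale moves the target.* Fix all digits except $\eta_l$, and put $a=\lambda_lr_l$. Then $u_\lambda=w-r_l\eta_l/2+a\zeta(\eta_l)$ for a number $w$ with $w-a\ge1/4$. Convexity of $y^{k-1}$ gives
$$\mathbb E[u_\lambda^{k-1}\zeta(\eta_l)\mid\text{other digits}]\ge\tfrac12\big[(w+a)^{k-1}-(w-a)^{k-1}\big]\gtrsim r_l .$$
Summing over $l$,
$$\partial\Psi=k\,\mathbb E[u_\lambda^{k-1}H]\gtrsim L.\tag{A.10}$$

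*Step 5b: The information is $O(B)$.* Fix $\lambda$, and reveal the grades one at a time before any comparison. Suppose problem $i$ ends with $n_i$ bits of sum $s_i$, and define $f_i$ and $A_i$ as in Step 3. The likelihood of the transcript is $\prod_i\mathcal L_i$, where
$$\mathcal L_i=\int u_\lambda^{F_i}(1-u_\lambda)^{1-F_i}f_i\,d\mu .$$
Its score is $\xi=\sum_i\xi_i$, where $\xi_i=\partial\log\mathcal L_i=(2F_i-1)\int Hf_i\,d\mu/\mathcal L_i$.

Each observation changes exactly one $\xi_i$, and the index is determined by the past. The change is the score of that observation's conditional law, so it is a martingale difference. Hence $\mathbb E\xi^2=\sum_i\mathbb E\xi_i^2$.

Apply (A.9) to each digit, with the other digits fixed. For every transcript,
$$\Big|\int Hf_i\,d\mu\Big|\le\int\sum_l\min\{r_l^{-1},Cr_lA_i\}\,f_i\,d\mu\lesssim\int\sqrt{A_i}\,f_i\,d\mu .$$
The last step splits the sum at $r_l=A_i^{-1/2}$ into two geometric series, so its constant does not depend on $L$.

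Given the transcript, $q_i$ has density $u_\lambda^{F_i}(1-u_\lambda)^{1-F_i}f_i/\mathcal L_i$ with respect to $\mu$, and the factor involving $u_\lambda$ is at least $1/4$. Thus $|\xi_i|\lesssim\mathbb E[\sqrt{A_i(q_i)}\mid\text{transcript}]$.

Conditionally on all the $q_i$, the centered count of problem $i$ is a martingale with at most $B$ steps. So $\mathbb E(s_i-n_iq_i)^2\le\mathbb En_i/4$. By Jensen's inequality,
$$\mathbb E\xi^2\lesssim\sum_i\mathbb EA_i(q_i)\le\tfrac54\sum_i\mathbb En_i\le\tfrac54B.\tag{A.11}$$

*Step 5c: The van Trees inequality.* Give the $\lambda_l$ independent squared-cosine priors that vanish at the ends of $[1/32,1/16]$, and call their joint density $\nu$. Each coordinate has the same finite Fisher information, so
$$\mathbb E(\partial\log\nu)^2\lesssim\sum_lr_l^{-4}\lesssim8^{4L}\lesssim B .$$
There are finitely many transcripts. For any estimator $\hat\Psi$, integration by parts in $\lambda$ gives
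$$\mathbb E\,\partial\Psi=\mathbb E\big[(\hat\Psi-\Psi)(\xi+\partial\log\nu)\big].$$
Cauchy–Schwarz, (A.10) and (A.11) yield $\mathbb E(\hat\Psi-\Psi)^2\gtrsim L^2/B$. Hence $\mathcal R_{\rm seq}\gtrsim\log B/\sqrt B$.

Combining each of Steps 2, 4 and 5 with Step 1 completes the proof. ∎

### A.5 Proof of Theorem 4.3

We first construct, in each design class, an estimator with
$$\hat\Psi=\mathbb P_N\,t(u(q),F)+o_p(N^{-1/2}).\tag{A.12}$$

**Step 1: Planned and sequential designs.** Let $l_0\to\infty$ and set $\varepsilon=\delta_{l_0}^{1/8}N^{-1/2}$. Proposition 3.3 estimates $\Psi-\Psi_{l_0}$ with error $o(N^{-1/2})$ from a reserved set of $O(N\delta_{l_0}^{1/4})=o(N)$ problems. Add $\hat\Psi_{l_0}$, computed on the remaining problems after discarding fewer than $k$ of them.

Since $M/M^*\to\infty$, we can let $l_0$ grow so slowly that both parts use $o(NM)$ comparisons and the bound (A.2) is $o(N^{-1/2})$. By (A.1), replacing $t(U_{l_0},F)$ with $t(u(q),F)$ changes the centered average by $O_p(\delta_{l_0}N^{-1/2})$. Extending that average to all $N$ problems changes it by $o_p(N^{-1/2})$. This proves (A.12).

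**Step 2: Equal designs.** Now the bounds in (A.5) and (A.7) are $o(N^{-1/2})$. If $\hat g$ maximizes (3.2), then
$$\Psi+\mathbb G(g^*)-o_p(N^{-1/2})\le\hat\Psi\le\Lambda(\hat g)+\mathbb G(\hat g)+o_p(N^{-1/2}).\tag{A.13}$$
In particular, $0\le\Psi-\Lambda(\hat g)=O_p(N^{-1/2})$. By the left side of (3.1), $\|\hat g-u\|_{L_2(\mu)}=o_p(1)$.

For fixed $a>0$, consider the functions $t(g(S/M),F)-t(u(q),F)$ with $g\in\mathcal G$ and $\|g-u\|_{L_2(\mu)}\le a$. They are uniformly bounded and have $L_2$ norm $O(a+M^{-1/2})$. Since $g$ is bounded and 2-Lipschitz, their bracketing entropy at radius $y$ is $O(1/y)$, uniformly in $N$ and $M$.

For such a class and all large $N$, the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34) bounds $\mathbb E\sup\sqrt N|\mathbb P_N-\mathbb P|$ by a constant times $\int_0^{Ca}y^{-1/2}dy\lesssim\sqrt a$. Letting $a\downarrow0$ shows that both $\mathbb G(\hat g)$ and $\mathbb G(g^*)$ equal $(\mathbb P_N-\mathbb P)t(u(q),F)+o_p(N^{-1/2})$. Since $\Lambda(\hat g)\le\Psi$, (A.13) gives (A.12).

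**Step 3: The control variate.** The function $\Psi-t(u(q),F)$ is $\psi_k$ with $\tau$ replaced by $m$. If $\tau=m$, the estimator $1-\hat\Psi$ therefore has the required expansion.

Otherwise we add a weighted version of the control variate of Dong et al. Reserve two independent batches of $J$ fresh draws per problem, where $J\to\infty$ and $J=o(M)$. Let $\hat m_i$ and $\hat m_i'$ be the averages of $\hat\tau(X_i,\cdot)$ over these batches. Add to $1-\hat\Psi$ the term
$$\frac1N\sum_{i=1}^Nk(1-\hat m_i)^{k-1}\big(\hat m_i'-\hat\tau(X_i,Z_i^0)\big).$$
Given $\hat\tau$, the summands are i.i.d. and exactly centered. Their $L_2$ distance from the centered variable $k(1-m)^{k-1}(m-\tau)$ is $O(\|\hat\tau-\tau\|_2+J^{-1/2})=o_p(1)$. By Chebyshev's inequality, the resulting estimator has influence function $\psi_k$. The central limit theorem completes the proof. ∎

### A.6 Proof of Corollary 4.4

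Write $u=1-m(X)$. Given $X$, the statistic $\binom fk/\binom nk$ has mean $u^k$. The linear term of its orthogonal expansion is $ku^{k-1}(f/n-u)$, so its conditional variance is at least $k^2u^{2k-1}(1-u)/n$. Hence
$$\sigma^2_{{\rm rep},n}\ge n\operatorname{Var}(u^k)+k^2\,\mathbb E[u^{2k-1}(1-u)].$$
The two components of $\psi_k$ are orthogonal, and $\mathbb E[(\phi-\tau)^2\mid X]\le u(1-u)$. Therefore
$$\sigma_k^2\le\operatorname{Var}(u^k)+k^2\,\mathbb E[u^{2k-1}(1-u)].$$
Subtracting proves the claim. ∎
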